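# THE NUMBER OF PROJECTIONS IN DIMENSION-FREE DIFFERENTIABLE MERIT FUNCTIONS FOR EXTENDED GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** M. Sun (see [10]) proposed a merit function for extended general variational inequalities which uses two projections. It was meant to be differentiable and to lie between multiples of two squared residuals. We show that both properties fail, and we determine what they cost. We consider affine operators, $k\ge2$ residuals with different parameters, and arbitrary deterministic procedures which access the feasible set through projections. All constants, including the modulus of continuity of the gradient, must be independent of the set and of the dimension. A merit function bounded below by a multiple of the largest squared residual then needs exactly 2 projections, and exactly 3 if it is differentiable. Two-sided bounds need exactly $k$ projections, and exactly $2k$ with differentiability. For common solutions of $k$ classical, not necessarily monotone, variational inequalities, the four numbers are $k$, $k+1$, $k$ and $2k$. In particular, the D-gap function is optimal in this model.

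**AMS Subject Classification:** 90C33, 90C60, 49J40

**Key Words:** extended general variational inequalities, merit functions, D-gap function, oracle lower bounds

## 1. Introduction

Let $K$ be a nonempty closed convex subset of $H=R^n$, and let $P_K$ be the projection onto $K$. The classical variational inequality asks for $u\in K$ with

$$\langle F(u),v-u\rangle\ge0,\quad\forall\,v\in K.$$

Its solutions are the zeros of the residual $u-P_K[u-F(u)]$, whose squared norm costs one projection but need not be differentiable. For smooth $F$, Fukushima's regularized gap function [3] is differentiable, but it may be negative outside $K$. The D-gap function [9], [12] uses two projections. It is differentiable and comparable to the squared residual on all of $H$, with constants independent of $K$ and $n$.

For three operators $T,g,h:H\to H$, Noor [8] studied the extended general variational inequality (EGVI): find $u$ with $h(u)\in K$ and

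$$\langle Tu,g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H:g(v)\in K.\tag{1}$$

Sun [10] used the residuals $r(u,\rho)=h(u)-P_K[g(u)-\rho Tu]$ to define, for $\rho>\mu>0$,

$$D_{\rho,\mu}(u)=\Big\langle Tu-\frac{g(u)-h(u)}{\rho},\,r(u,\rho)-r(u,\mu)\Big\rangle+\frac{\|r(u,\mu)\|^2}{2\mu}-\frac{\|r(u,\rho)\|^2}{2\rho}.$$

This was offered as a differentiable unconstrained reformulation, and [10, Theorem 6] asserts that

$$(\rho-\mu)\|r(u,\mu)\|^2\le2\rho\mu D_{\rho,\mu}(u)\le(\rho-\mu)\|r(u,\rho)\|^2.\tag{2}$$

When $g=h$, residuals with different parameters are comparable (cf. [4]). When $g\ne h$, they can have different zeros, none of which solves (1). We shall see that $D_{\rho,\mu}$ is really a merit function for the *simultaneous* equations $r(u,\rho)=r(u,\mu)=0$. It need not be differentiable, and the second inequality in (2) is false.

We ask how far this construction can be repaired, by any formula or algorithm. For $k$ residuals, the least numbers of projections are as follows (Theorem 4).

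| Bound by the largest squared residual | EGVI, $k\ge2$ parameters | $k\ge1$ classical inequalities |
|---|---|---|
| lower | $2$ | $k$ |
| lower, with differentiability | $3$ | $k+1$ |
| two-sided | $k$ | $k$ |
| two-sided, with differentiability | $2k$ | $2k$ |

Here the procedures are deterministic and the operators are affine. The constants and the modulus of continuity of the gradient may not depend on $K$ or $n$. Thus Sun's two projections are optimal for the lower bound in both residuals, differentiability takes a third, and a matching upper bound then takes a fourth. The last column concerns the common solution problem of [2].

The main assertions are the second and fourth rows. Adding D-gap functions gives the upper bound $2k$. I know of no earlier differentiable construction with $k+1$ projections and a quadratic lower bound, and of no earlier lower bounds for these counts.

The closest lower bounds concern black-box smoothing of general Lipschitz functions: see Kornowski and Shamir [7], and also [5], [6]. There, boundedly many calls do not give dimension-free smoothness. Here they do, and the problem is to find the exact number. From [7] we take the idea of combining concentration in a random direction with many short steps. Unlike [7], we assume neither translation invariance nor a bound on the location of the queries.

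Section 2 contains the model and the counterexample to (2). Section 3 gives the constructions, the lower bounds and their consequences.

## 2. Preliminaries

All feasible sets are nonempty, closed and convex. We use the following standard facts.

**Lemma 1.** *(i) $p=P_K[q]$ iff $p\in K$ and $\langle q-p,y-p\rangle\le0$ for all $y\in K$.*

*(ii) $P_K$ and $I-P_K$ are nonexpansive, and $I-P_K$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$.*

*(iii) If finitely many closed convex sets have a common interior point, the normal cone of their intersection is the sum of their normal cones.*

**Definition 1.** Two pairs $(q,p)$ and $(\tilde q,\tilde p)$ are *compatible* if

$$\langle q-p,\tilde p-p\rangle\le0\quad\text{and}\quad\langle\tilde q-\tilde p,p-\tilde p\rangle\le0.$$

The next lemma is immediate from Lemma 1(i). It is the interpolation condition for indicator functions, see [11].

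**Lemma 2.** *Any two pairs $(q,P_K[q])$ for the same $K$ are compatible. Conversely, if finitely many pairs $(q_j,p_j)$ are pairwise compatible, then $K'=\operatorname{conv}\{p_j\}$ satisfies $P_{K'}[q_j]=p_j$ for all $j$.*

Put

$$\psi(x,z)=\max_{y\in K}\{\langle z-x,y-x\rangle-\tfrac12\|y-x\|^2\}=\tfrac12\|z-x\|^2-\tfrac12\operatorname{dist}(z,K)^2,\tag{3}$$

$$B(z,w)=\tfrac12\|z-P_K[w]\|^2-\tfrac12\operatorname{dist}(z,K)^2.$$

The maximum in (3) is attained at $P_K[z]$. The function $B(\cdot,w)$ is convex, being a maximum of affine functions. Lemma 1(i) gives

$$B(z,w)\ge\tfrac12\|P_K[z]-P_K[w]\|^2.\tag{4}$$

Expanding the squares, we find

$$D_{\rho,\mu}(u)=\frac{\rho-\mu}{2\rho\mu}\|r(u,\mu)\|^2+\frac1\rho B(g(u)-\rho Tu,\;g(u)-\mu Tu).$$

So $D_{\rho,\mu}$ vanishes exactly when both residuals vanish.

**Example 1.** Let $H=R$, $K=[0,\infty)$, $h(u)=Tu=u$ and $g(u)=u+1$. Assumptions (i)–(iv) of [10] hold, and the solution of (1) is $0$. The only zero of $r(\cdot,3)$ is $1/3$, and that of $r(\cdot,2)$ is $1/2$. Hence (2) fails at $u=1/3$. For $u>1/2$ and $p=\max\{1-u,0\}$,

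$$D_{3,2}(u)=\frac{u^2}{12}+\frac{p^2}{4}+\frac{(3u-2)p}{6},$$

which is not differentiable at $u=1$.

We treat two problems together.

- For *EGVI*, fix $0<\rho_1<\dots<\rho_k$ and put $z_i(u)=g(u)-\rho_iTu$. Let $d=\min\{k,2\}$ and $w_1=z_1$, and let $w_2=z_k$ if $k\ge2$.
- For a *system* of classical inequalities with operators $F_1,\dots,F_k$, put $h=I$, $d=k$ and $w_i(u)=z_i(u)=u-F_i(u)$.

In both cases every $z_i(u)$ lies in the convex hull of $w_1(u),\dots,w_d(u)$. Define

$$R_K(u)=\max_{1\le i\le k}\|h(u)-P_K[z_i(u)]\|.$$

**Definition 2.** An *$m$-projection rule* is a deterministic procedure which receives $u$, successively chooses queries $q_1,\dots,q_m$, obtains the answers $p_j=P_K[q_j]$, and returns a number $\Phi_K(u)\ge0$. Each query and the output may depend arbitrarily on $u$, the operators and the earlier answers. The rule has no other information about $K$. The pairs $(q_j,p_j)$ form the *transcript* of $(K,u)$.

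If $P_{K'}[q_j]=p_j$ for all pairs in this transcript, then $\Phi_{K'}(u)=\Phi_K(u)$.

Let $c_1,c_2>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. We consider three properties, each required for all $K,u,v$.

**(P1)** $\Phi_K(u)\ge c_1R_K(u)^2$, and $\Phi_K(u)=0$ if $R_K(u)=0$.

**(P2)** $\Phi_K(u)\le c_2R_K(u)^2$.

**(P3)** $\Phi_K$ is differentiable, and $\|\nabla\Phi_K(u)-\nabla\Phi_K(v)\|\le\omega(\|u-v\|)$.

**Definition 3.** A list of these properties is *attainable with $m$ projections* if for every $A$ there are $c_1,c_2,\omega$ such that, in every dimension and for all affine operators with linear parts of norm at most $A$, some $m$-projection rule has the listed properties.

Below, $e_0,e_1,\dots$ denote orthonormal vectors.

## 3. Main Results

We begin with the constructions. Write $x=h(u)$ and suppress the argument $u$ of $z_i$ and $w_l$. Define

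$$J_K(u)=\sum_{l=1}^d\psi(x,w_l)-(d+1)\,\psi\Big(x,\frac{x+w_1+\dots+w_d}{d+1}\Big),$$

$$\hat J_K(u)=\sum_{i=1}^k\Big[\psi(x,z_i)-2\psi\Big(x,\frac{x+z_i}{2}\Big)\Big].$$

These use $d+1$ and $2k$ projections. The second is a sum of D-gap functions. The first rests on the familiar identity between a Jensen gap and a sum of Bregman divergences from the mean [1].

**Theorem 1.** *For every $z\in\operatorname{conv}\{w_1,\dots,w_d\}$,*

$$\tfrac14\|x-P_K[z]\|^2\le J_K(u)\le2R_K(u)\sum_{l=1}^d\|w_l-x\|+\tfrac{d+1}2R_K(u)^2.\tag{5}$$

*Moreover, $\frac14R_K^2\le\hat J_K\le\frac k2R_K^2$. Both functions are $C^1$ if the operators are. For affine operators, their gradients have Lipschitz constants depending only on $k$, the parameters and the norms of the linear parts.*

*Proof.* For any point $w_0$, put $p_0=P_K[w_0]$ and

$$\Psi(w_0)=\sum_{l=1}^dB(w_l,w_0)+\tfrac12\|x-p_0\|^2.$$

Since $B(\cdot,w_0)$ is convex and nonnegative, (4) gives

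$$\Psi(w_0)\ge\tfrac12\|P_K[z]-p_0\|^2+\tfrac12\|x-p_0\|^2\ge\tfrac14\|x-P_K[z]\|^2.\tag{6}$$

Now take $w_0=(x+\sum_{l=1}^dw_l)/(d+1)$, so that $\sum_{l=1}^d(w_l-x)=(d+1)(w_0-x)$. Summing the identities

$$B(w_l,w_0)=\psi(x,w_l)-\langle w_l-x,p_0-x\rangle+\tfrac12\|p_0-x\|^2$$

yields $\Psi(w_0)=J_K(u)$. This proves the lower bound in (5).

Write $R=R_K(u)$. We have $\psi(x,w_l)\le R\|w_l-x\|$ for $l\ge1$. Taking $y=P_K[w_1]$ in (3) gives $\psi(x,w_0)\ge-R\|w_0-x\|-R^2/2$. The upper bound in (5) follows.

By the case $d=1$, the $i$-th term of $\hat J_K$ is at least $\frac14\|x-P_K[z_i]\|^2$. Taking $y=P_K[z_i]$ in the subtracted maximum shows that it is at most $\frac12\|x-P_K[z_i]\|^2$. The smoothness assertions follow from (3) and Lemma 1(ii). □

Consequently, whenever the residuals have a common zero, their common zeros are exactly the solutions of the unconstrained problem

$$\min J_K(u),\quad u\in H.$$

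We turn to lower bounds. The next lemma shows that certain changes of $K$ of size $\eta$ can raise the value of a differentiable rule by only $o(\eta)$. Put

$$\chi(\eta)=200\eta^2(1+\omega(1))+20\eta\,\omega(20\eta),$$

so that $\chi(\eta)/\eta\to0$ as $\eta\to0$.

**Lemma 3.** *Let an $m$-projection rule, $m\ge1$, satisfy (P3). Let $\mathcal K$ be a finite family of feasible sets in the ball $\|y\|\le3$, let $0<\eta_0\le1/20$, and let $E$ be a subspace with*

$$\dim E^\perp\ge40\eta_0^{-2}\ln(4m|\mathcal K|/\eta_0).\tag{7}$$

*Then there is a unit vector $\xi\perp E$ with the following property. Suppose that $K,\tilde K\in\mathcal K$, that $\eta_0\le\eta\le1/20$, and that each pair $(q,p)$ in the transcript of $(K,\xi)$ satisfies one of these conditions:*

*(A) $p=P_{\tilde K}[q]$;*

*(B) $\langle p,\xi\rangle\ge1/2$, and $(q,p)$ is compatible with every pair $(\tilde q,\tilde p)$ such that $\tilde p=P_{\tilde K}[\tilde q]$ and $\|\tilde p-p\|\ge3\eta$.*

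*Then*

$$(1-\chi(\eta))(1+\Phi_{\tilde K}(\xi))\le(1+\chi(\eta))(1+\Phi_K(\xi)).\tag{8}$$

*Proof.* (a) *Choice of $\xi$.* Identify a subspace of $E^\perp$ with $\mathbb C^N$, where $N=\lfloor\frac12\dim E^\perp\rfloor$. Let $\Gamma$ be the group of multiples of $2\pi/\lceil1/\eta_0\rceil$ modulo $2\pi$. Choose $\varphi\in\Gamma^N$ and $\sigma\in\{-1,1\}^N$ uniformly and independently, and put

$$\xi(s)=N^{-1/2}\big(e^{\mathrm i(\varphi_j+s\sigma_j)}\big)_{j\le N}=\xi(0)\cos s+\xi'(0)\sin s.$$

This is a great circle with unit speed.

Fix $s\in\Gamma$ and $K\in\mathcal K$. The vector $\varphi+s\sigma$ is independent of $\sigma$, and it determines the transcript of $(K,\xi(s))$. Conditionally on it, each answer $p$ satisfies $\langle p,\xi'(s)\rangle=\sum_j\sigma_jb_j$, where the $b_j$ are fixed and $\sum b_j^2\le9/N$. By Hoeffding's inequality, this sum exceeds $\eta_0$ in absolute value with probability at most $2e^{-N\eta_0^2/18}$.

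There are at most $2m|\mathcal K|/\eta_0$ answers to consider. By (7) and the union bound, we can fix $\varphi,\sigma$ so that

$$|\langle p,\xi'(s)\rangle|\le\eta_0\tag{9}$$

for all $s\in\Gamma$, all $K\in\mathcal K$ and all answers $p$ at $(K,\xi(s))$. Put $\xi=\xi(0)$.

(b) *Joining three transcripts.* Choose $s\in[12\eta,20\eta]$ representing an element of $\Gamma$. Since $s\le1$, we have $\sin s\ge5s/6\ge10\eta$. Let $(q,p)$ satisfy (B), and let $\tilde p$ be an answer at $(\tilde K,\xi(\pm s))$. From $\xi'(\pm s)=\mp\xi\sin s+\xi'(0)\cos s$ and (9),

$$\|p-\tilde p\|\ge|\langle p-\tilde p,\xi'(\pm s)\rangle|\ge\tfrac12\sin s-2\eta_0\ge3\eta.$$

Hence all pairs in the transcripts of $(K,\xi)$, $(\tilde K,\xi(s))$ and $(\tilde K,\xi(-s))$ are compatible. Lemma 2 gives a polytope $K^*$ with

$$\Phi_{K^*}(\xi)=\Phi_K(\xi),\qquad\Phi_{K^*}(\xi(\pm s))=\Phi_{\tilde K}(\xi(\pm s)).$$

(c) *Comparison.* Let $f$ be $\Phi_{K^*}$ or $\Phi_{\tilde K}$. Since $f\ge0$, a unit step against the gradient shows that $\|\nabla f(\xi)\|\le f(\xi)+\omega(1)$. The points $\xi(\pm s)$ are within $s$ of $\xi$, and their midpoint is within $s^2/2$. Therefore

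$$\Big|\frac{f(\xi(s))+f(\xi(-s))}2-f(\xi)\Big|\le\frac{s^2}2\|\nabla f(\xi)\|+s\omega(s)\le\chi(\eta)(1+f(\xi)).$$

The average on the left is the same for both choices of $f$. This proves (8). □

For the first lower bound we use operators with

$$h=I,\qquad w_l(u)=u+\kappa_l(u+e_l),\quad\kappa_l\ge1,\quad l=1,\dots,d.\tag{10}$$

For a system, take $F_l(u)=-u-e_l$. For EGVI, take $Tu=u+b$ and $g(u)=(\rho_k+2)u+a$, where $a-\rho_1b=(\rho_k+1-\rho_1)e_1$ and, if $k\ge2$, $a-\rho_kb=e_2$. These EGVI operators satisfy assumptions (i)–(iv) of [10].

**Theorem 2.** *Assume (10). For every $\omega$ and $\delta>0$ there is $n_0$ such that the following holds for every $m$-projection rule. Suppose that either*

*(i) $m<d$ and $n\ge d+2$; or*

*(ii) $m=d$, (P3) holds and $n\ge n_0$.*

*Then there are a unit vector $\xi$ and feasible sets $K_0,K'$ with $R_{K_0}(\xi)=0$, $R_{K'}(\xi)\ge(250d)^{-2}$ and*

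$$1+\Phi_{K'}(\xi)\le(1+\delta)(1+\Phi_{K_0}(\xi)).\tag{11}$$

*Proof.* (a) *The sets.* Put $E=\operatorname{span}\{e_0,\dots,e_d\}$, $\gamma=1/(25d)$ and

$$K_0=\{y:\|y+e_l\|\le\sqrt2,\ l=1,\dots,d\}.$$

Every unit vector $\xi\perp E$ lies in $K_0$, and the vectors $a_l=\xi+e_l$ are outer normals there. Thus $R_{K_0}(\xi)=0$.

Let $U$ be the unit ball. We consider sets $K=K_0+\varepsilon U+c$ with $0\le\varepsilon\le1/400$, $c\in E$ and $\|c\|\le\gamma^2/10$. They lie in $3U$. For every unit outer normal $\nu$ at $p\in K$,

$$\langle\nu,y-p\rangle\le-\tfrac14\|y-p\|^2,\quad\forall\,y\in K.\tag{12}$$

Indeed, a unit normal of $K_0$ is a nonnegative combination of unit normals of active balls, with coefficients of sum at least 1. So $K_0$ lies in the ball of radius $\sqrt2$ having that normal at that point. Hence $K$ lies in the corresponding ball of radius $\sqrt2+\varepsilon\le2$, which gives (12).

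(b) *An alternative.* Call a pair $(q,p)$ in the transcript of $(K,\xi)$ *near* if $q\ne p$ and $\langle p,\xi\rangle\ge1/2$. Let $V$ be the span of the vectors $q-p$ over the near pairs.

*Case 1: $\operatorname{dist}(a_l,V)\ge\gamma$ for some $l$.* Choose a unit vector $v\perp V$ with $\langle a_l,v\rangle\ge\gamma$, and put $y=\xi+c+\gamma v$.

Every pair satisfies $\langle q-p,y-p\rangle\le0$. For near pairs, this holds because $\xi+c\in K$. For any other pair with $q\ne p$, we have $\|\xi+c-p\|>1/2$, so (12) bounds this inner product by $(\gamma-1/16)\|q-p\|<0$.

Thus $K'=\operatorname{conv}(K\cup\{y\})$ satisfies $\Phi_{K'}(\xi)=\Phi_K(\xi)$. Applying (3) to $K'$, we get

$$\sqrt2\,R_{K'}(\xi)\ge\frac{\psi(\xi,w_l)}{\kappa_l}\ge\gamma^2-\frac{\sqrt2\gamma^2}{10}-\frac12\Big(\gamma+\frac{\gamma^2}{10}\Big)^2\ge\frac{\gamma^2}3.$$

In particular, $R_{K'}(\xi)\ge\gamma^2/100=(250d)^{-2}$.

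*Case 2: there are $v_l\in V$ with $\|v_l-a_l\|<\gamma$ for all $l$.* The matrix $(\langle v_l,e_j\rangle)_{l,j=1}^d$ is within $\gamma\sqrt d\le1/25$ of the identity in norm. So the $v_l$ are independent. Hence $m=d$, every pair is near, and the $v_l$ span $V$. Solving a linear system with this matrix gives a vector

$$v\in e_0+\operatorname{span}\{e_1,\dots,e_d\},\qquad v\perp V,\qquad\|v-e_0\|\le1/24.\tag{13}$$

Under (i), Case 1 must occur for $K=K_0$, and we are done. Assume (ii).

(c) *Moving the set.* Fix $0<\varepsilon\le1/400$ and a large integer $M$. Put $\zeta=\gamma^2/(20M)$ and $\eta_0=2\zeta/\sqrt\varepsilon$, with $M$ so large that $\eta_0\le\sqrt\varepsilon$. Let $\mathcal K$ consist of $K_0$ and those sets $K_0+\varepsilon U+c$ from (a) for which the $e_0$-coordinate of $c$ is a multiple of $\zeta$ and the other coordinates are multiples of $\zeta^2/d$. Its size does not depend on $n$. For large $n$, take $\xi$ from Lemma 3.

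Start from $K_0$, and stop with the set $K'$ of Case 1 as soon as that case occurs. Otherwise, first pass to $K_0+\varepsilon U$, using $\eta=\sqrt\varepsilon$. Then make $M$ steps $K\mapsto K+s$, using $\eta=\eta_0$. Here $s$ is $\zeta v$, with $v$ from (13) for the current set, rounded to the above grid. Thus

$$\langle s,e_0\rangle=\zeta,\qquad\|s\|\le2\zeta=\eta\sqrt\varepsilon,\qquad|\langle\nu,s\rangle|\le\zeta^2\le\eta^2/2$$

for all unit vectors $\nu\in V$. All sets reached belong to $\mathcal K$.

Consider a step from $K$ to $\tilde K$, a pair $(q,p)$ in the transcript of $(K,\xi)$, and $\nu=(q-p)/\|q-p\|$. We claim that:

- every point of $\tilde K$ is $y+s'$ with $y\in K$, $\|s'\|\le\eta$ and $\langle\nu,s'\rangle\le\eta^2$;
- $\operatorname{dist}(p,\tilde K)\le\eta^2$.

Only the second claim for a translation needs proof. In that case $\tilde K$ contains the ball of radius $\varepsilon$ about $p-\varepsilon\nu+s$, and

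$$\|\varepsilon\nu-s\|-\varepsilon\le\frac{\|s\|^2}{2\varepsilon}+|\langle\nu,s\rangle|\le\eta^2.$$

Now let $\tilde p\in\tilde K$ satisfy $\|\tilde p-p\|\ge3\eta$. The first claim and (12) give $\langle\nu,\tilde p-p\rangle\le\eta^2-(2\eta)^2/4=0$. For a unit normal $\tilde\nu$ at $\tilde p$, the second claim and (12) give $\langle\tilde\nu,p-\tilde p\rangle\le\eta^2-(3\eta-\eta^2)^2/4\le0$. So (B) holds, and (8) applies to every step.

(d) *Conclusion.* Suppose that all steps are made, ending at $K'=K_0+\varepsilon U+c$. The point $y=\xi+c+\varepsilon a_1/\sqrt2$ of $K'$ has normal $a_1$, and $\langle y-\xi,e_0\rangle=\gamma^2/20$. For $p=P_{K'}[\xi+\kappa_1a_1]$, (12) and Lemma 1(i) give

$$\tfrac14\|p-y\|^2\le\kappa_1\langle a_1,y-p\rangle\le\langle\xi-p,p-y\rangle.$$

Hence $\|y-\xi\|\le5\|\xi-p\|$, and again $R_{K'}(\xi)\ge\gamma^2/100$.

However the process ends, $1+\Phi$ has grown by a factor of at most

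$$\frac{1+\chi(\sqrt\varepsilon)}{1-\chi(\sqrt\varepsilon)}\Big(\frac{1+\chi(\eta_0)}{1-\chi(\eta_0)}\Big)^M,$$

provided that the denominators are positive. For fixed $\varepsilon$, we have $M\chi(\eta_0)\to0$ as $M\to\infty$. Choosing first $\varepsilon$, then $M$, and then $n_0$ from (7) gives (11). □

The second lower bound uses a set with $k$ disjoint caps cut off. A cap which receives only one query can be tilted about the answer to that query, with almost no effect on a differentiable rule.

**Theorem 3.** *Let $h=T=I$ and $g(u)=(\rho_k+2)u+e_1$. There are $b,\varepsilon_0>0$, depending only on the parameters, with the following property. For every $0<\varepsilon\le\varepsilon_0$, $\delta>0$ and $\omega$ there is $n_0$ such that, if an $m$-projection rule satisfies either*

*(i) $m<k$ and $n\ge3$; or*

*(ii) $m<2k$, (P3) and $n\ge n_0$,*

*then there are a unit vector $\xi$ and feasible sets $K_0,K'$ in the unit ball which satisfy (11) and*

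$$\max_{\rho_1\le\rho\le\rho_k}\|\xi-P_{K_0}[g(\xi)-\rho\xi]\|\le10\varepsilon,\qquad R_{K'}(\xi)\ge b\sqrt\varepsilon.\tag{14}$$

*For fixed parameters, $\varepsilon$ and $\delta$, and for $\omega(t)=\Lambda t$ with $\Lambda\ge2$, one can take $n_0=O(\Lambda^2\ln\Lambda)$.*

*Proof.* For $\rho_1\le\rho\le\rho_k$ we have

$$g(u)-\rho u=u+\kappa(u+te_1),\qquad\kappa=\rho_k+1-\rho\ge1,\quad t=1/\kappa.$$

Write $\kappa_i,t_i$ for the values at $\rho_i$. Let $\Delta\le1$ be the least distance between the $t_i$, with $\Delta=1$ if $k=1$. Put $\ell=\Delta\sqrt\varepsilon/8$ and $b=\Delta/32$. Choose $\varepsilon_0\le1/4$ so that $3(2+\kappa_1)\varepsilon\le\ell/4$ for all $\varepsilon\le\varepsilon_0$. Let $E=\operatorname{span}\{e_1,e_2\}$, and write $y_j=\langle y,e_j\rangle$.

(a) *The sets.* Define

$$G(y)=\frac{\|y\|^2-1}2+\frac{y_1^2}{2\varepsilon},\qquad Q=\{y:G(y)\le0,\ |y_2|\le\ell\}.$$

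For $0\le\theta_i\le\ell$ and $2\ell^2\le\beta_i\le4\ell^2$, put

$$f_i(y)=G(y)-\frac{(y_1-\varepsilon t_i)^2}{2\varepsilon}+\theta_iy_2+\beta_i,$$

$$K(\theta,\beta)=\{y\in Q:f_i(y)\le0,\ i=1,\dots,k\}.$$

Each $f_i$ is quadratic with Hessian $I$. So these sets are convex, lie in the unit ball and contain $0$ in their interiors. Let $K_0$ be the set with all $\theta_i=0$ and $\beta_i=3\ell^2$.

If $y\in Q$ and $f_i(y)\ge0$, then $(y_1-\varepsilon t_i)^2\le10\varepsilon\ell^2$. Hence $y$ lies in the slab

$$S_i=\{y:|y_1-\varepsilon t_i|<\varepsilon\Delta/2\}.$$

These slabs are disjoint. Say that a query $q$ has *type $i$* if $P_Q[q]\in S_i$.

If $q$ is not of type $i$, its answer does not depend on $(\theta_i,\beta_i)$. Indeed, a query without a type has answer $P_Q[q]$. For a query of type $j$, let $p$ be its projection onto $Q\cap\{f_j\le0\}$. Either $f_j(p)=0$, or $f_j(p)<0$ and $p=P_Q[q]$. In both cases $p\in S_j$. So $p$ satisfies all the other constraints and is the answer.

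(b) *Compatibility.* Let two such sets $K,\tilde K$ differ only in their $i$-th constraints $f,\tilde f$. Let $p=P_K[q]$ and $\tilde p=P_{\tilde K}[\tilde q]$. The two pairs are compatible if

$$\|p-\tilde p\|^2\ge2\max\{|(f-\tilde f)(p)|,\,|(f-\tilde f)(\tilde p)|\}.\tag{15}$$

To see this, use Lemma 1(iii) to write $q-p=\nu+\lambda\nabla f(p)$. Here $\nu$ is normal at $p$ to the set defined by the common constraints, $\lambda\ge0$ and $\lambda f(p)=0$. Then $\langle\nu,\tilde p-p\rangle\le0$. If $\lambda>0$, then

$$\langle\nabla f(p),\tilde p-p\rangle=f(\tilde p)-\tfrac12\|\tilde p-p\|^2\le(f-\tilde f)(\tilde p)-\tfrac12\|\tilde p-p\|^2\le0.$$

The other inequality follows by symmetry.

(c) *The residuals of $K_0$.* Let $\xi\perp E$ be a unit vector and let $0<t\le1$. The set $K_0$ is symmetric about the plane spanned by $e_1$ and $\xi$. So $\langle\xi+te_1,\cdot\rangle$ attains its maximum on $K_0$ at a point $y=y_1e_1+s\xi$. Since $(1-\varepsilon)\xi\in K_0$ and $G(y)\le0$,

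$$1-\varepsilon-|y_1|\le s\le1-y_1^2/(2\varepsilon).$$

Thus $|y_1|\le3\varepsilon$ and $\|y-\xi\|\le5\varepsilon$. As $P_{K_0}[y+\kappa(\xi+te_1)]=y$, nonexpansiveness gives the first inequality in (14).

(d) *The residual of a fully tilted cap.* Let $K=K(\theta,\beta)$ with $\theta_i=\ell$. Put $\tau=\kappa_i\ell/(1+\kappa_i)\in[\ell/2,\ell]$ and $y=\varepsilon t_ie_1-\tau e_2+s\xi$, where $s>0$ is defined by

$$1-s^2=(\varepsilon^2+\varepsilon)t_i^2+\tau^2+2(\beta_i-\ell\tau)\in[0,2\varepsilon].$$

Then $G(y)=\ell\tau-\beta_i<0$, $f_i(y)=0$ and $y\in S_i$. Hence $y\in K$ and $P_K[y+\kappa_i\nabla f_i(y)]=y$. Moreover,

$$z_i(\xi)-y-\kappa_i\nabla f_i(y)=(1+\kappa_i)(\xi-\tau e_2-y),\qquad\|\xi-\tau e_2-y\|\le3\varepsilon.$$

So $P_K[z_i(\xi)]$ is within $3(2+\kappa_i)\varepsilon\le\ell/4$ of $\xi-\tau e_2$. Therefore

$$b\sqrt\varepsilon=\ell/4\le\|\xi-P_K[z_i(\xi)]\|\le5\ell/4<1/4.\tag{16}$$

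Under (i), some type $i$ is absent from the transcript of $(K_0,\xi)$. Setting $\theta_i=\ell$ leaves this transcript unchanged, and (16) completes the proof in this case.

(e) *Tilting the caps.* Assume (ii). By adding superfluous queries, we may take $m=2k-1$. Let $M\ge2$ be an integer and $\eta=\ell/M$. Let $\mathcal K$ consist of the sets $K(\theta,\beta)$ with all $\theta_i\in\eta\mathbb Z$ and $\beta_i\in\eta^2\mathbb Z$. Then

$$|\mathcal K|\le(M+1)^k(2M^2+1)^k.$$

Take $\xi$ from Lemma 3 with $\eta_0=\eta$. Start from $K_0$, and stop if some $\theta_i$ reaches $\ell$, taking the current set as $K'$. Otherwise, choose a type $i$ which occurs at most once in the transcript of the current $(K,\xi)$. Such a type exists because $m<2k$.

*Case 1: there is a query of type $i$, and its answer $p$ satisfies $\langle p,\xi\rangle\ge1/2$.* Let $j$ be an integer nearest to $\langle p,e_2\rangle/\eta$, so that $|j|\le M$. Pass to $\tilde K$ by replacing $(\theta_i,\beta_i)$ with $(\theta_i+\eta,\beta_i-j\eta^2)$. This preserves the inequality $|\beta_i-3\ell^2|\le\ell\theta_i$, so $\tilde K\in\mathcal K$.

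The change in the constraint function is $\eta(y_2-j\eta)$. Its absolute value is at most $\eta^2/2+\eta\|y-p\|$. Thus (15) holds whenever $\|\tilde p-p\|\ge3\eta$, and the pair of type $i$ satisfies (B). By (a), all other pairs satisfy (A). Hence (8) applies.

*Case 2: there is no query of type $i$, or its answer $p$ satisfies $\langle p,\xi\rangle<1/2$.* Obtain $\tilde K$ by setting $\theta_i=\ell$, and put $\tilde p=P_{\tilde K}[z_i(\xi)]$. By (a), the pair $(z_i(\xi),\tilde p)$ is compatible with all pairs not of type $i$. If a pair of type $i$ exists, then $\|p-\tilde p\|\ge1/4$ by (16). The constraint function changes by at most $\ell^2\le1/256$ on $Q$, so (15) holds for that pair.

Lemma 2 now gives a set $K'$ in the unit ball with $\Phi_{K'}(\xi)=\Phi_K(\xi)$ and $P_{K'}[z_i(\xi)]=\tilde p$. We stop with this set.

Case 1 occurs at most $kM$ times. At the end, (14) holds by (c) and (16). If $\chi(\eta)<1$, then

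$$1+\Phi_{K'}(\xi)\le\Big(\frac{1+\chi(\eta)}{1-\chi(\eta)}\Big)^{kM}(1+\Phi_{K_0}(\xi)).$$

Since $M\chi(\ell/M)\to0$, a large $M$ gives (11), and (7) determines $n_0$. If $\omega(t)=\Lambda t$ with $\Lambda\ge2$, then $\chi(\eta)\le700\Lambda\eta^2$. So $M=O(\Lambda)$ and $n_0=O(\Lambda^2\ln\Lambda)$ suffice. □

We can now determine the four numbers.

**Theorem 4.** *For EGVI and for systems, the least number of projections with which the following properties are attainable, in the sense of Definition 3, is:*

- *$d$ for (P1);*
- *$d+1$ for (P1) and (P3);*
- *$k$ for (P1) and (P2);*
- *$2k$ for (P1), (P2) and (P3).*

*Moreover, fix the parameters and $c_1,c_2$, and take the operators of Theorem 3. If a rule with fewer than $2k$ projections satisfies (P1), (P2) and (P3) with $\omega(t)=\Lambda t$, then $\Lambda=\Omega(\sqrt{n/\ln n})$ as $n\to\infty$.*

*Proof.* By (6) and Theorem 1, the four numbers are attained by $\Psi(w_1)$, $J_K$, $R_K^2$ and $\hat J_K$, respectively.

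With fewer projections in either of the first two cases, Theorem 2 gives $c_1(250d)^{-4}\le\delta$ for every $\delta>0$. This is impossible.

For the last two cases, apply Theorem 3 with $\delta=\varepsilon^2$. That theorem also covers systems, through $F_i(u)=u-z_i(u)$. It gives

$$c_1b^2\varepsilon\le\varepsilon^2+100c_2(1+\varepsilon^2)\varepsilon^2,$$

which is false for small $\varepsilon$.

Finally, fix such an $\varepsilon$ and put $\Lambda'=\max\{\Lambda,2\}$. A rule as in the last assertion can exist only if $n<n_0=O(\Lambda'^2\ln\Lambda')$. The stated bound follows. □

**Remark 1.** The same argument shows that a rule satisfying (P1) and (P3) with fewer than $2k$ projections cannot satisfy $\Phi_K\le c_2R_K^{\,p}$ for any $p>1$, with $c_1,c_2,\omega$ independent of $n$. This remains true if the upper bound is required only for unit vectors and for sets in the unit ball. On that range, (5) gives $p=1$. Thus $J_K$ has the best possible upper exponent for every number of projections from $d+1$ to $2k-1$.

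**Remark 2.** For $0<\mu<\rho$, let $\bar R_K(u)$ be the largest residual norm over all parameters in $[\mu,\rho]$. By (5), three projections give $J_K\ge\bar R_K^2/4$. However, no finite number $m$ gives $c_1\bar R_K^2\le\Phi_K\le c_2\bar R_K^2$ for all $K$ and $u$, even in $R^3$ and without differentiability. This follows from Theorem 3(i), applied to more than $m$ parameters with $\rho_1=\mu$ and $\rho_k=\rho$.

In our hard instances the maps $u-z_i(u)$ are not monotone. In particular, the parameters lie below the threshold of [10, Theorem 4], which is not assumed in (2). For formulas of the usual kind with Lipschitz gradient, a restriction to strongly monotone problems does not help. Call a rule *pointwise* if it depends on $u$ and the operators only through the tuple $W=(h(u),g(u),Tu)$, or $W=(u,F_1(u),\dots,F_k(u))$ for a system.

**Corollary 1.** *Fix $0<\tau<1$. For pointwise rules and $\omega(t)=\Lambda t$, the four lower bounds of Theorem 4 remain valid if the properties are required only when $h=I$ and the other operators are affine with linear parts within $\tau$ of $I$.*

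*Proof.* Fix $K$ and write $\Phi_K(u)=f(W)$. Every tuple $W$ arises from translates of the identity. So (P1) and (P2), when required, extend to all operators.

Suppose that (P3) is required. Let $W_0=(e_1,\dots,e_1)$, and let $V$ be a tuple with $\|V\|\le\tau/3$ and first component $v$. By rank-one perturbations of $I$ of norm at most $\tau$, every line with direction $W_0+V$ is the image of a line with direction $e_1+v$ under admissible operators. The derivative of $f$ along such a line is therefore $2\Lambda$-Lipschitz.

These directions contain a basis. Interpolating in one variable at a time shows that $f$ is locally bounded, and then locally Lipschitz. The Hessian form $\mathcal Q$ of any mollification of $f$ satisfies $|\mathcal Q(W_0+V)|\le2\Lambda$. By the parallelogram identity, $|\mathcal Q(V)|\le4\Lambda$.

Passing to the limit, $f$ has a $36\Lambda/\tau^2$-Lipschitz gradient. Thus (P3) extends to all affine operators with bounded linear parts, uniformly in $K$ and $n$, and Theorem 4 applies. □
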